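# Asynchronous Composition of LTL Properties: a Polynomial Rewriting over Finite Domains and the Cost of Nested Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal property of an asynchronous component refers only to the steps of that component, which may be finitely many. Bombardelli and Tonetta rewrite such a property, given in first-order past LTL with if-then-else and event-freezing terms, into a property of the whole system. Their rewriting is exponential in the worst case, even over the Booleans.

We give a rewriting that is polynomial for the entire logic over any fixed finite structure with named elements. In an arbitrary theory with equality and two distinct constants, a formula of size $n$ with $d$ nested freezing operators is rewritten to size $n^{O(d+\log n/\log\log n)}$. This drops to $n^{O(d+1)}$ if each predicate has at most $\log_2 n$ conditions. The rewriting covers finite and infinite local and global traces, and uses neither auxiliary variables nor shared subformulas. With uninterpreted predicates, the bound $n^{O(d+1)}$ is optimal up to the constant in the exponent for $2\le d\le n^{1-\varepsilon}$.

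## 1. Introduction

Compositional verification derives a property of a system from properties of its components. When the components interleave, each local property must first be restated in global time. The new formula has to ignore the steps at which the component is not scheduled, and it has to remain meaningful when the component stops for ever.

Bombardelli and Tonetta [BT26] do this by a syntactic rewriting. Their main theorem says that a global trace satisfies the rewritten formula exactly when its projection satisfies the original one under the weak truncated semantics. They state a linear size bound for formulas without if-then-else ($ite$), and an exponential worst case for formulas with it [BT26, Theorems 5.5 and 5.6].

In this paper we show that $ite$ does not force an exponential cost. Nested freezing of unbounded data does.

### 1.1. Motivating example

Let $\theta_0$ be a proposition and let
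$$\theta_{k+1}:=\big(x=ite(p_k\,U\,\theta_k,\mathbf 0,\mathbf 1)\big).$$
On a finite local trace a condition is true, false or undetermined, and $ite$ distinguishes all three cases. On an infinite global trace a formula has only two values. The rewriting of [BT26] therefore translates each condition twice, and its output for $\theta_k$ contains $2^k$ copies of $\theta_0$. Our rewriting of $\theta_k$ has size polynomial in $k$.

### 1.2. Overall contribution

Let $n$ be the size of the local formula and $d$ the nesting depth of its freezing operators. Assuming equality and two distinct constants, Theorem 5.13 gives rewritings of the following sizes. The rewriting of [BT26] is exponential in the worst case in every row, already for $d=0$.

| Setting | Size |
|---|---|
| Fixed finite structure with named elements, all formulas | $n^{O(1)}$ |
| Any theory, at most $\log_2 n$ conditions per predicate | $n^{O(d+1)}$ |
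| Any theory, all formulas | $n^{O(d+\log n/\log\log n)}$ |

Theorem 6.4 shows that, with uninterpreted predicates, every rewriting needs size $n^{\Omega(d)}$ in the second row when $2\le d\le n^{1-\varepsilon}$.

The idea of the upper bounds is to use the truth values of one formula along the trace as a memory. We cut the trace into blocks and store in each block a short description of the three-valued behaviour of a subformula. Each operator is then handled by a context in which the previous memory occurs once.

As in [BT26, Theorem 5.6], size means the size of the syntax tree. A tool that shares subformulas or adds variables avoids the duplication in any case. Our polynomials have large degree, and we make no claim about practical performance.

### 1.3. Outline

Section 2 reviews earlier work. Sections 3 and 4 define the logic and the problem. Section 5 constructs the rewriting, Section 6 proves the lower bound, and Section 7 concludes.

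## 2. Related works

The closest work is [BT26], which extends [BT22] from infinite to possibly finite local traces; see also [Bom25]. We take its logic, projection and correctness statement, and we know of no later improvement of its size bound. The truncated semantics comes from [EFH+03a] and the freezing terms from [Ton17]. Our clauses for skipping unscheduled steps adapt those of [EFH+03b, BBC+09, BT22, BT26].

Finite-trace LTL is reduced to LTL in [DGV13], and Duret-Lutz [Dur26] refines this reduction to produce syntactic obligations. Both start from a two-valued logic, where our difficulty does not arise. The cost of duplicating subformulas has been studied for bi-implication in modal logics [BKS24, Pfa26]. Our lower bound has to hold against a target logic that already has bi-implication, through $ite$.

Bundala and Ouaknine [BO14] prove that path checking for LTL with exclusive or is P-complete, by simulating gates with one-hole contexts. We use their gate contexts and the planar crossover of Goldschlager [Gol77]. Their reduction chooses its trace, whereas we must find and protect a work space on every trace. For this we use the theorem of Fine and Wilf [FW65], markers in the spirit of Krieger [Kri82], and one round of Linial's colour reduction [Lin92]. Our recursion for arbitrary theories is a variant of heavy-path decomposition [ST83].

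## 3. First-order past LTL with truncated semantics

A *trace* $\pi$ is a nonempty finite or infinite sequence of assignments to input and output variables. The last assignment of a finite trace omits the inputs.

### 3.1. Syntax

Formulas and terms are given by
$$\varphi::=\top\mid\bot\mid P(u_1,\dots,u_k)\mid\neg\varphi\mid\varphi\vee\varphi\mid X\varphi\mid\varphi\,U\,\varphi\mid Y\varphi\mid\varphi\,S\,\varphi,$$
$$u::=c\mid x\mid f(u_1,\dots,u_k)\mid next_\delta(u)\mid ite_\delta(\varphi,u,u)\mid u\,@F_\delta\,\varphi\mid u\,@P_\delta\,\varphi .$$
We use $\wedge$, $F$ and $G$ as usual. The subscript $\delta$ is a *default*, that is, a constant symbol with an arbitrary interpretation. We omit it when it is irrelevant. We assume equality and two constants $\mathbf 0,\mathbf 1$ with different values.

The operators $@F$ and $@P$ are the *freezing* operators. The *freezing depth* of a formula is the largest number of them on a branch of its syntax tree. The *conditions* of a term or predicate are the maximal formulas occurring properly inside it. Subformulas are always counted as occurrences.

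Each occurrence of a predicate is labelled *input* or *output*. The constants $\top$ and $\bot$ count as output predicates.

### 3.2. Semantics

We write the semantics of [BT26] with three values $\pi(i)(\varphi)\in\{0,\frac12,1\}$. Strong satisfaction means value $1$, and weak satisfaction means a value other than $0$.

At positions $i\ge|\pi|$ every formula has value $\frac12$. For $i<|\pi|$ the clauses are as follows.

- An input predicate has value $\frac12$ at the last position. In all other cases a predicate has its classical value.
- Negation is $v\mapsto1-v$, and disjunction is the maximum.
- $X\varphi$ and $Y\varphi$ take the value of $\varphi$ at $i+1$ and $i-1$ respectively. At position $0$, $Y\varphi$ has value $0$.
- The value of $\alpha\,U\,\beta$ is $\max_{k\ge i}\min\big(\pi(k)(\beta),\min_{i\le l<k}\pi(l)(\alpha)\big)$. The clause for $S$ is the mirror image.
- $next_\delta(u)$ is the value of $u$ at $i+1$, or $\delta$ if $i$ is last.
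- $ite_\delta(\varphi,u_1,u_2)$ is $u_1$, $u_2$ or $\delta$ when $\varphi$ has value $1$, $0$ or $\frac12$ respectively.
- For $u\,@F_\delta\,\varphi$, take the first position of $\pi$ after $i$ at which $\varphi$ is not $0$. If it exists and $\varphi$ is $1$ there, the result is the value of $u$ there. Otherwise the result is $\delta$. The clause for $@P$ is the mirror image.

We write $\pi\models_t\varphi$ if $\pi(0)(\varphi)\ne0$. On infinite traces the value $\frac12$ never occurs. On finite traces $F\bot$ has value $\frac12$ everywhere.

We have corrected two evident misprints of [BT26]: the index in the weak clause for input predicates, and a polarity in the strong clause for $S$. As in the rewriting of [BT26], a rewritten term may reuse a default, and a predicate keeps its label when its arguments are rewritten. Finally, we let an input variable $x$ evaluate to a default $\delta_x$ at the last position, where [BT26] leaves it undefined.

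## 4. Compositional reasoning

### 4.1. Global traces and projection

Fix a component. A *global trace* $\pi^{ST}$ is a trace over the variables of the component, a Boolean input $run$, and possibly other variables. It satisfies the frame condition $\psi_{cond}$: a step at which $run$ is false leaves the outputs of the component unchanged. Every trace of the asynchronous composition of [BT26, Definition 4.6] has this property.

Let $map_0<map_1<\cdots$ be the positions at which $run$ has value $1$. If there are exactly $m<\infty$ of them, let $map_m:=map_{m-1}+1$, where $map_{-1}:=-1$. The *projection* $\pi=Pr(\pi^{ST})$ lists the assignments to the component's variables at the positions $map_i$, omitting the inputs at $map_m$.

We say that $\pi^{ST}$ *crashes* if it is infinite and $\pi$ is finite.

### 4.2. Formal problem

**Definition 4.1.** A *rewriting* of a local formula $\varphi$ is a formula $\Psi$ over the component's variables and $run$ such that
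$$Pr(\pi^{ST})\models_t\varphi\iff\pi^{ST}\models_t\Psi$$
for every structure of the theory, every interpretation of the defaults and every global trace $\pi^{ST}$.

We ask how small a rewriting can be.

## 5. Rewriting

Section 5.1 treats traces that do not crash. Section 5.2 proves a translation result on finite words, and Section 5.3 applies it to crashes. Section 5.4 combines the two cases.

### 5.1. Rewriting in the absence of a crash

**Definition 5.1.** Put $sel(\alpha):=\neg run\,U\,(run\wedge\alpha)$. The map $\mathcal L$ fixes constants and output variables. It commutes with $\neg$, $\vee$, $U$, $S$, $ite$, function symbols and output predicates. For an input predicate $P$, an input variable $x$ and the remaining operators,
$$\begin{aligned}
\mathcal L(P(\bar u))&:=sel(P(\mathcal L\bar u)), & \mathcal L(x)&:=ite_{\delta_x}(run,\,x,\,x\,@F_{\delta_x}\,run),\\
\mathcal L(X\varphi)&:=sel(X\mathcal L\varphi), & \mathcal L(next_\delta(u))&:=\mathcal Lu\,@F_\delta\,(Y run),\\
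\mathcal L(Y\varphi)&:=Y(\neg run\,S\,(run\wedge\mathcal L\varphi)), & \mathcal L(u\,@F_\delta\,\varphi)&:=\mathcal Lu\,@F_\delta\,(Y run\wedge\mathcal L\varphi),\\
&& \mathcal L(u\,@P_\delta\,\varphi)&:=\mathcal Lu\,@P_\delta\,(run\wedge\mathcal L\varphi).
\end{aligned}$$

No argument is duplicated, so $|\mathcal L\varphi|=O(|\varphi|)$.

**Lemma 5.2.** If $\pi^{ST}$ does not crash, then $\pi^{ST}(0)(\mathcal L\varphi)=\pi(0)(\varphi)$.

*Proof.* Let $loc(j)$ be the number of $run$ positions before $j$. Beyond the end of a finite $\pi^{ST}$, let $loc$ increase by one at each step. Then $loc$ is a monotone surjection of $\mathbb N$, and $j\ge|\pi^{ST}|$ iff $loc(j)\ge|\pi|$. We show by induction on a formula or term $e$ that $\pi^{ST}(j)(\mathcal Le)=\pi(loc(j))(e)$ for $j<|\pi^{ST}|$. For formulas and larger $j$, both sides are $\frac12$.

Output variables are covered by the frame condition, and the pointwise operators are immediate. The operators $U$ and $S$ commute with repetition of positions.

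Suppose there is a $run$ position $k\ge j$, and take the first. Then $k=map_{loc(j)}$ and $loc(k+1)=loc(j)+1$. At $j$, $sel(\alpha)$ and $\mathcal Lx$ return the values of $\alpha$ and $x$ at $k$. If there is no such $k$, then $loc(j)$ is last in $\pi$ and $\pi^{ST}$ is finite. Since $run$ is $\frac12$ at the last global position, $sel(\alpha)$ is $\frac12$ and $\mathcal Lx$ is $\delta_x$. This settles input predicates, input variables and $X$.

Finally, $loc$ maps the $run$ positions before $j$ bijectively to the local positions before $loc(j)$. It maps the $Y run$ positions after $j$ bijectively to the local positions after $loc(j)$. This settles $Y$, $@P$, $next$ and $@F$. ∎

### 5.2. Translating many-valued streams

This subsection concerns nonempty finite words $w$ whose letters are sets of atoms.

**Definition 5.3.** *Word formulas* are built from atoms and $\top$ with $\neg$, $\vee$, exclusive or $\oplus$, $U$ and $S$, all with their usual two-valued meaning, and two further operators $\triangleright$ and $\triangleleft$. The formula $\alpha\triangleright\beta$ holds at $i$ if $i$ is not last and $\alpha$ holds at the least $j>i$ that satisfies $\beta$ or is last. The operator $\triangleleft$ is the mirror image. We put $X\alpha:=\alpha\triangleright\top$ and $Y\alpha:=\alpha\triangleleft\top$.

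A word formula can be relativized to the positions satisfying a formula $\kappa$. Let $\alpha^\kappa$ fix atoms, commute with the Boolean connectives, and satisfy
$$(\alpha U\beta)^\kappa=(\neg\kappa\vee\alpha^\kappa)\,U\,(\kappa\wedge\beta^\kappa),\qquad(\alpha\triangleright\beta)^\kappa=XF\kappa\wedge\big(\alpha^\kappa\triangleright(\kappa\wedge(\beta^\kappa\vee\neg XF\kappa))\big),$$
with mirror clauses for $S$ and $\triangleleft$. By induction, at a $\kappa$ position $\alpha^\kappa$ has the value that $\alpha$ has in the subword of $\kappa$ positions. Its size is $O(|\alpha||\kappa|)$.

**Definition 5.4.** Let $D$ be a finite set containing $0$, $1$ and a blank $\square$. In a *stream tree* over $D$, each node $t$ has a value $t(i)\in D$ at each position of $w$, and the value $\square$ outside $w$. A node is one of the following:

- an *atom*, with its truth value;
- a *map*, with $t(i)=f(t_1(i),t_2(i))$;
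- a forward *window*, with $t(i)=f(t_1(i),t_1(i+1))$;
- a forward *fill*, with $t(i)=t_1(i)$ if this is not $\square$, and $t(i)=t(i+1)$ otherwise;
- a backward window or fill, with $i-1$ in place of $i+1$.

Here $t_1,t_2$ are the children and $f:D^2\to D$ is arbitrary.

These equations have a unique solution. Fix a tree with $s$ nodes and put
$$b:=s(1+\lceil\log_2|D|\rceil),\qquad L:=c_0b^2,\qquad H:=(s+1)L,\qquad R:=4(H+L),$$
where $c_0$ is a large absolute constant. In this subsection, *small* means of size, and constructible in time, bounded by a fixed polynomial in $s$ and $|D|$.

A word is *irregular* if it has length at least $L$ and no factor of length $R$ with a period at most $L$. We first reduce to such words.

**Lemma 5.5.** If a small formula defines $t(i)=v$ on irregular words, then a small formula defines it on all words of length at least $L$.

*Proof.* We use the following consequence of [FW65]. If two intervals with periods $p,q\le L$ share $2L$ positions, their union has period $\gcd(p,q)$. Call a maximal interval of length at least $2L$ with a period at most $L$ a *repetition*. Distinct repetitions then share fewer than $2L$ positions.

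Call $[i,i+p)$, with $1\le p\le L$, *removable* if both of the following hold:

- $[i-H,i+p+H)$ lies in $w$ and has period $p$;
- $w[i,i+p)$ is lexicographically strictly smaller than each of its nontrivial rotations.

A small formula $rem_{p,o}$ says that the current position has offset $o$ in a removable interval of length $p$. Let $\kappa$ say that no $rem_{p,o}$ holds, and let $w'$ be the subword of $\kappa$ positions.

A removable interval spells a primitive word, so it lies in a repetition of least period $p$. A primitive word has exactly one least rotation. Hence the removable intervals of a repetition, if there are any, form one *gap* $[a,a')$ whose length is a multiple of $p$. On each side of the gap, the repetition has at least $H$ and fewer than $H+L$ further positions. Neither these nor the position following the repetition is removed, since otherwise two repetitions would share $H\ge2L$ positions. In particular $|w'|\ge L$.

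*The word $w'$ is irregular.* Suppose that a factor of length $R$ has a period at most $L$. If its middle half is contiguous in $w$, then this half, of length $2H+2L$, contains a removable interval. That is impossible. Otherwise the middle half straddles a gap. The factor then contains the rest of that repetition and the next position of $w$. These positions form an interval with a period at most $L$ that shares $2L$ positions with the repetition, contradicting its maximality.

*Values are preserved.* If $w$ has period $p$ on $[l,r]$, then a node of height $h$ has period $p$ on $[l+hp,r-hp]$. The only nontrivial inductive step is a fill. Either its child is blank on the child's whole interval, and the fill is constant there, or any $p$ consecutive positions of that interval contain a nonblank value.

So all nodes have period $p$ on $[a-L,a'+L)$. In particular they agree at $a$ and $a'$, and at $a-1$ and $a'-1$. Their restrictions to $w'$ therefore satisfy the equations of Definition 5.4 on $w'$. Moreover, a removed position with offset $o$ has the same values as the kept position $a'+o$.

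If $\alpha$ is the given formula, the required one is
$$(\kappa\wedge\alpha^\kappa)\vee\bigvee_{o<p\le L}\big(rem_{p,o}\wedge((X^o\alpha^\kappa)\triangleright\kappa)\big).\qquad∎$$

**Lemma 5.6.** There are a polynomially bounded $L'$ and a small formula whose positions cut every irregular word into *blocks* with lengths in $[L,L']$.

*Proof.* The *name* of a position is the vector of truth values of $X^j\gamma$, where $j<R$ and $\gamma$ is $\top$ or an atom of the tree. Let $e$ be its length. Call distinct positions at distance at most $L$ *close*.

Close positions $i<i'$ have different names. If $i'+R\le|w|$, equal names would give a forbidden periodic factor. Otherwise some $X^j\top$ separates them.

Take a field $\mathbb F$ of characteristic $2$ with $2Le<|\mathbb F|\le4Le$. Read the name of $i$ as the coefficients of a polynomial $Q_i$ of degree less than $e$. Counting roots, there is a $z\in\mathbb F$ with $Q_i(z)\ne Q_{i'}(z)$ for all $i'$ close to $i$. For the first such $z$, give $i$ the colour $(z,Q_i(z))$. Close positions get different colours. For fixed $z$, each bit of $Q_i(z)$ is an exclusive or of bits of the name. So each of the $C=|\mathbb F|^2$ colours is defined by a small formula.

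Order the colours, and call a position a *minimum* if its colour is below those of all close positions. Distinct minima are more than $L$ apart. Following decreasing colours shows that every position is within $L(C-1)$ of a minimum. Start a block at $0$ and at each minimum $i$ with $L\le i\le|w|-L$. Then $L'=2L(C+1)$ suffices. ∎

We now read the truth values of a formula $\mu$ on an irregular word as a memory with one *cell* per position. A block of length $\ell$ has $\lfloor\ell/5\rfloor$ *registers*, the cells at offsets $1,6,11,\dots$. Its other cells, which include the first and the last, are *spare*. The *state* of the block is the content of its first $4b$ registers.

A *program* is a word formula with exactly one hole, into which $\mu$ is substituted. When programs are composed, their sizes add.

**Lemma 5.7.** Each of the following operations, and its mirror image, is performed by a small program that leaves all cells outside the states at $0$.

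1. *Local step.* Every block updates its state by a fixed polynomial-time algorithm using space $O(b\sqrt\ell)$, with read-only access to the tree and to its own letters.
2. *Exchange.* Every block passes a bit to its left neighbour. The last block receives $0$.
3. *Broadcast.* A state bit declares each block *live* or *idle*, and each live block has a message bit. Live blocks keep their states. An idle block loses its state, still knows that it is idle, and receives the message of the nearest live block to its right, or $0$ if there is none.

*Proof.* Let $c$ be the small formula saying that the position has offset $a$ in a block of length $\ell$. The programs
$$\mu\wedge\neg c,\qquad\mu\oplus c,\qquad\mu\vee(c\wedge\gamma),\qquad c\,U\,\mu,\qquad c\,S\,\mu$$
change only that cell, as in [BO14]. The first clears it and the second flips it. The others take its disjunction with $\gamma$, with its right neighbour and with its left neighbour. With $\gamma$ a shifted atom, we can load any letter bit of the block.

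A cell can thus copy a neighbour, or take its conjunction with a neighbour or with the neighbour's negation. On three cells $(x,\cdot,y)$ we can compute $x\oplus y$ in the middle. Put $x\wedge y$ there, conjoin its negation to both outer cells, and then put the disjunction of the outer cells in the middle. Consecutive registers can therefore be swapped:
$$(x,\cdot,\cdot,\cdot,\cdot,y)\to(x,x,\cdot,y,y,y)\to(x,\cdot,x{\oplus}y,x{\oplus}y,\cdot,y)\to(\cdot,y,\cdot,\cdot,x,\cdot)\to(y,\cdot,\cdot,\cdot,\cdot,x).$$
With swaps, any Boolean gate on registers takes $O(\ell)$ elementary programs.

(1) For fixed $\ell$, a Turing machine is simulated by a sequence of gates. The registers hold its work tape with the head marked, its control state, and its input head position in binary. Each step takes polynomially many gates and loads. This needs $O(b\sqrt\ell)$ registers. Since $\ell\ge c_0b^2$ and we use only a fixed finite set of algorithms, a large $c_0$ provides them. Compose the programs for $\ell=L,\dots,L'$.

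(2) Put the bit in the first cell of every block. Then let the last cell of every block copy its right neighbour, and move the result into the registers.

(3) A live block forms a list $x_0,x_1,\dots$ consisting of its message, the bits $0$ and $1$, and its state. It writes $x_j$ in register $2j$ and $\neg x_j$ in register $2j+1$, counting registers from $0$. All other cells, and all cells of idle blocks, are cleared. Let $even$ hold exactly at the even-numbered registers, and apply
$$Y(even\triangleright\mu).$$
Each register now tells whether the first set cell at or after it is an even register. If there is no such cell, it holds $0$, because the last position is spare.

In a live block, register $2j$ again holds $x_j$. In an idle block, all registers hold the required message. Registers $2$ and $4$ differ in the first case and agree in the second, so a local step completes the operation. For the mirror image, number the registers from the right. ∎

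A *certificate* for a subtree $t$ records a value in $D$ and a flag for each node of $t$. It fits in $b$ bits, with separate registers for each node of the whole tree and with $\square$ encoded by zeros.

To *evaluate* a certificate on an interval, apply the equations of Definition 5.4 bottom-up. A window or fill needs one value from just outside the interval, and uses its recorded value for it. A flagged node ignores its equation and is constantly equal to its recorded value. The certificate is *correct* if the result at the root $t$ is the actual stream of $t$ on the interval. Nothing is required of the other nodes.

**Lemma 5.8.** The result of evaluating a certificate on a block of length $\ell$ can be computed at any given offset in polynomial time and space $O(b\sqrt\ell)$.

*Proof.* We use checkpoints. Cut the block into $O(\sqrt\ell)$ pieces of length $O(\sqrt\ell)$. A certificate can be evaluated on one piece in the allowed space, and there is room to store one certificate per piece.

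We compute certificates for the pieces that reproduce the evaluation on the block at all nodes. Flags, and the values of flagged nodes, are copied. The other nodes are treated bottom-up. For a forward window or fill, the last piece inherits the value recorded for the block. Going from right to left, each other piece obtains its value by evaluating the piece to its right. Backward nodes are symmetric. Finally, evaluate the piece containing the given offset. ∎

**Proposition 5.9.** For every stream tree $t$ and every $v\in D$, a small word formula defines $t(i)=v$ on all words of length at least $L$.

*Proof.* By Lemma 5.5 we may assume that the word is irregular. For each node $t$ we build a formula $\mu_t$ that holds a correct certificate for $t$ in every block, and $0$ in all other cells.

- For an atom, take $\bot$.
- For a map, take $\mu_{t_1}\vee\mu_{t_2}$. The two certificates occupy disjoint registers.
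- For a forward window, start from $\mu_{t_1}$. Each block computes the value of $t_1$ at its first position and passes it to its left neighbour, which records it.

For a forward fill, again start from $\mu_{t_1}$. Each block computes the first nonblank value $z$ of $t_1$ on it, with $z=\square$ if there is none. A block is idle as long as $z=\square$. We maintain the invariant that, in a live block, $z$ is the value of $t$ at its first position.

For each $v'\in D\setminus\{\square\}$ in turn, broadcast the message "$z=v'$". An idle block that receives $1$ sets $z:=v'$, flags $t$, and becomes live. On an idle block, $t$ is constant. Its value is the $z$ of the nearest live block to the right, or $\square$ if there is none. So the invariant is preserved, and the blocks still idle at the end are those on which $t$ is blank. These also flag $t$. Finally, every block passes $z$ to its left neighbour, which records it for $t$.

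A block that was never idle has kept its certificate for $t_1$ and has the right boundary value. Any other block has lost that certificate. But there $t$ is flagged and is constantly equal to the recorded value. So all certificates are correct. Backward nodes are symmetric.

Each node adds one small program and uses each child once, so $\mu_t$ is small. For each length $\ell$ and offset $a$, one more small program computes whether $t$ has value $v$ at offset $a$, and moves the answer to that cell. Conjoin the result with the formula $c$ for $(\ell,a)$, and take the disjunction over all $(\ell,a)$. ∎

### 5.3. Rewriting in the presence of a crash

Let $\pi^{ST}$ crash, with local positions $0,\dots,m$. The formula
$$st:=run\vee(\neg Y\neg run\wedge G\neg run)$$
holds exactly at $map_0,\dots,map_m$. For $L\ge2$, the formula
$$\kappa_L:=run\vee(G\neg run\wedge\neg Y^LG\neg run)$$
holds at these positions and at $L-1$ later ones. The later positions provide work space when $\pi$ is short.

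Consider stream trees whose atoms are LTL formulas. The truth values of the atoms at the $\kappa_L$ positions form a word. A tree $t$ *computes* a formula $\psi$ if, for all crashing $\pi^{ST}$ and all $L\ge2$, we have $t(i)=\pi(i)(\psi)$ throughout this word. For a term we require this only for $i\le m$.

A formula $\langle\psi\rangle_v$ is a *test* if, on every crashing trace and for every $i\le m$, it holds at $map_i$ iff $\pi(i)(\psi)=v$.

**Lemma 5.10.** If a tree over $D$ with $s$ nodes and atoms of size at most $z$ computes $\psi$, then $\psi$ has tests of size $z\cdot\mathrm{poly}(s,|D|)$.

*Proof.* Take the formula of Proposition 5.9 and relativize it to $\kappa_L$. Replace $\alpha\oplus\beta$ by $ite(\alpha,\mathbf 1,\mathbf 0)\ne ite(\beta,\mathbf 1,\mathbf 0)$. Replace $\alpha\triangleright\beta$ by $(ite(\alpha,\mathbf 1,\mathbf 0)\,@F\,\beta)=\mathbf 1$, and treat $\triangleleft$ likewise. No argument is duplicated. The guards added by relativization ensure that no default affects the result. ∎

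**Lemma 5.11.** A formula $\varphi$ of size $n$ and freezing depth $d$ has tests of the following sizes:

1. $n^{O(1)}$, over a fixed finite structure of finite signature whose elements are named by constants;
2. $n^{O(d+1)}$, in any theory, if no predicate has more than $\log_2n$ conditions;
3. $n^{O(d+\log n/\log\log n)}$, in any theory.

*Proof.* The atom $run$ marks the positions $i<m$, and a backward window on it marks the positions $i\le m$. So with $O(1)$ nodes we can overwrite a stream outside either range.

*Connectives.* Each connective costs $O(1)$ nodes and values, and uses the tree of each operand once. Negation and disjunction are pointwise. The operator $X$ is a window that reads $\square$ as $\frac12$. The operator $Y$ is a window that reads $\square$ as $0$, overwritten by $\frac12$ beyond $m$.

The values $v(i)$ of $\alpha\,U\,\beta$ satisfy $v(|w|)=\frac12$ and
$$v(i)=g_i(v(i+1)),\qquad\text{where }g_i(v)=\max\big(\pi(i)(\beta),\min(\pi(i)(\alpha),v)\big).$$
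Each $g_i$ is the identity, a constant, $\min(\frac12,\cdot)$ or $\max(\frac12,\cdot)$. These functions are idempotent, and two different non-identity ones compose to a constant.

A map node computes $g_i$, writing $\square$ for the identity. A fill then gives the first non-identity function $h_i$ at or after $i$. If there is none, we read $h_i$ as the constant $\frac12$. Downward induction gives $v(i)=h_i(v(i+1))=h_i(v(i))$. So $v(i)=v(i+1)$ if $h_i=h_{i+1}$, and otherwise $v(i)$ is the value of the constant $h_i\circ h_{i+1}$.

A window outputs $\square$ in the first case and that value in the second. A second fill, with remaining blanks read as $\frac12$, yields $v$. The operator $S$ is symmetric, with boundary value $0$ and overwritten by $\frac12$ beyond $m$.

*Bound (1).* Here terms can be computed too. Variables and defaults are decoded from the atoms $x=c$ and $\delta=c$, and an input $x$ is overwritten by $\delta_x$ at $m$. Functions, predicates and $ite$ are pointwise operations of bounded arity. Predicates are overwritten by $\frac12$ where the semantics requires it. The operator $next$ is a window, overwritten by the default at $m$.

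For $u\,@F_\delta\,\chi$, form the stream that is $\square$, a new symbol $*$, or $u$, according as $\chi$ is $0$, $\frac12$ or $1$. Fill it, shift it by one position, and replace $\square$ and $*$ by $\delta$. The operator $@P$ is symmetric.

We obtain a tree with $O(n)$ nodes over a fixed $D$, and Lemma 5.10 applies.

*Bounds (2) and (3).* Suppose that tests are available for all conditions of a term $u$. Define $\hat u$ by the following clauses, where $x$ is an input, and homomorphically otherwise:
$$\begin{aligned}
\hat x&:=ite(run,x,\delta_x),\\
\widehat{next_\delta(u)}&:=\hat u\,@F_\delta\,st,\\
\widehat{ite_\delta(\chi,u_1,u_2)}&:=ite(\langle\chi\rangle_1,\hat u_1,ite(\langle\chi\rangle_0,\hat u_2,\delta)),\\
\widehat{u\,@F_\delta\,\chi}&:=ite(\langle\chi\rangle_1,\hat u,\delta)\,@F_\delta\,(st\wedge\neg\langle\chi\rangle_0).
\end{aligned}$$
The clause for $@P$ is the same as for $@F$. By induction, $\hat u$ at $map_i$ equals $\pi(i)(u)$.

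Put $k:=\lceil\log_2n\rceil$. Call a condition of a predicate $P$ *exposed* if it lies in no freezing term of $P$. *Keep* the $k$ largest exposed conditions, or all of them if there are fewer. *Cut* all other conditions, and construct their tests recursively with the same $k$.

A kept condition belongs to an $ite$ below some number $o$ of $next$ operators. When $P$ is evaluated at $i$, this condition is consulted at most at $i+o$. For a tuple $\bar v$ of values of the kept conditions, obtain $P_{\bar v}$ by replacing each corresponding $ite$ with the selected branch or default. This predicate has only cut conditions, so we can use $\widehat{P_{\bar v}}$ as an atom.

The tree for $P$ shifts the trees of the kept conditions by their offsets and pairs them into a stream of tuples. For each of the at most $3^k$ tuples $\bar v$, a map replaces the value $\bar v$ by the truth value of $\widehat{P_{\bar v}}$ and leaves other values unchanged. Finally, we overwrite by $\frac12$ where required.

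The tree for a formula thus has $n^{O(1)}$ nodes and values. By Lemma 5.10, each level of the recursion multiplies the size by $n^{O(1)}$. It remains to count the cut conditions on a branch of $\varphi$. At most $d$ of them are not exposed. In case (2) there are no others. In case (3), an exposed cut condition has at most $1/(k+1)$ of the size of its predicate, so there are at most $\log n/\log(k+1)$ of those. ∎

### 5.4. The complete rewriting

**Definition 5.12.** Choose a default $\delta$ and put
$$\bar\delta:=ite(\delta=\mathbf 0,\mathbf 1,\mathbf 0),\qquad crash:=\big(ite_\delta(F\bot,\bar\delta,\bar\delta)\ne\delta\big)\wedge FG\neg run,$$
where the equalities are output predicates. Define
$$\mathcal R^\star(\varphi):=\big(crash\wedge(\neg st\;U\,(st\wedge\neg\langle\varphi\rangle_0))\big)\vee\big(\neg crash\wedge\mathcal L\varphi\big).$$

**Theorem 5.13.** Assume equality and two distinct constants. For every local formula $\varphi$ and every finite or infinite global trace $\pi^{ST}$,
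$$Pr(\pi^{ST})\models_t\varphi\iff\pi^{ST}\models_t\mathcal R^\star(\varphi).$$
If $\varphi$ has size $n$ and freezing depth $d$, then the size of $\mathcal R^\star(\varphi)$ and the time to construct it are:

1. $n^{O(1)}$, over a fixed finite structure of finite signature whose elements are named by constants;
2. $n^{O(d+1)}$, in any theory, if no predicate has more than $\log_2n$ conditions;
3. $n^{O(d+\log n/\log\log n)}$, in any theory.

*Proof.* The term $\bar\delta$ always differs from $\delta$. The formula $F\bot$ is $\frac12$ on finite traces and $0$ on infinite ones. So at position $0$, $crash$ has value $1$ if the trace crashes and $0$ otherwise.

In the first case, $\mathcal R^\star(\varphi)$ says that $\langle\varphi\rangle_0$ fails at $map_0$, that is, $\pi(0)(\varphi)\ne0$. In the second case Lemma 5.2 applies. The bounds follow from Lemma 5.11, whose constructions take time polynomial in the stated sizes. ∎

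**Corollary 5.14.** Let $\mathcal M_1,\dots,\mathcal M_r$ be compatible interface transition systems in the sense of [BT26], with $\mathcal M_i\models\varphi_i$. Their asynchronous composition satisfies every property that follows from the frame conditions and $\bigwedge_i\mathcal R^\star_i(\varphi_i)$.

*Proof.* Every trace of the composition satisfies the frame conditions, and it projects to a trace of each $\mathcal M_i$ [BT26, Theorem 4.8]. Apply Theorem 5.13. ∎

## 6. Lower bound

In this section the signature consists of equality, constants and uninterpreted binary predicates $E_0,E_1,\dots$. The component has two inputs $x$ and $y$.

### 6.1. The hard formulas

Let
$$\Delta\psi:=\big(ite_\delta((F\bot)\,S\,\psi,\mathbf 0,\mathbf 0)\ne\mathbf 0\big).$$
Consider the non-last positions of a finite trace. Suppose that $\psi$ is two-valued on them and that $\delta\ne\mathbf 0$. Then $\Delta\psi$ holds exactly where $\psi$ is false but was true earlier. So if $\psi$ holds at a set of pairwise non-adjacent positions, $\Delta\Delta\psi$ holds at all of them but the first.

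Fix an even $d\ge2$ and an integer $N\ge1$, and put $K:=2N(4N+3)$. Define
$$t_0:=\mathbf 0,\qquad\psi_k:=E_k(x,t_k),\qquad t_{k+1}:=y\,@F_\delta\,(\Delta^{2K-2}\psi_k),\qquad\varphi_{d,N}:=G\neg\psi_d .$$
This formula has size $O(dN^2)$, freezing depth $d$, and at most one condition per predicate.

Let $\Psi$ be a rewriting of $\varphi_{d,N}$. Put $h:=|\Psi|$ and $g:=10h^2$. Choose disjoint *regions* $J_d,\dots,J_0$, in this order from left to right, each a translate of $[0,2Kg]$. The *points* of a region are at offsets $g,2g,\dots,(2K-1)g$. The *centre* $o_k$ of $J_k$ is its $K$-th point. Let $run$ be true from position $0$ until beyond $J_0$, and false for ever after.

The domain consists of the *cells* $(z,i)$, for $z\in\{x,y\}$ and $i\in\mathbb N$, and of further distinct elements for the constants and defaults. At position $i$, the variable $z$ has value $(z,i)$. Put $c_0:=\mathbf 0$ and $c_{k+1}:=(y,o_k)$, and interpret
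$$E_k:=\{((x,q),c_k): q\text{ is a point of }J_k\}.$$

By induction, on the local trace $t_k$ equals $c_k$ on $J_k$, and $\psi_k$ is true exactly at the points of $J_k$. So $\varphi_{d,N}$ is violated. If we make $E_d$ empty instead, it is weakly satisfied. Since $\Psi$ distinguishes the two structures, **some $E_d$-atom of $\Psi$ is true at some position in the first structure.** From now on we evaluate in that structure, on the infinite global trace.

### 6.2. Preservation of periodicity

For an interval $J$, let $J[r]$ be $J$ with $r$ positions removed at each end. A cell $(z,q)$ is *in* $J$ if $q\in J$.

**Lemma 6.1.** Let $t$ be a term of size at most $h$ whose conditions have period $g$ on $J$. Suppose that at most $\lambda$ of them are non-constant on $J$, and put $\rho:=\lambda g+h$.

1. If $t(i)=(z,q)$ with $q\in J[\rho]$, then $|q-i|\le\rho$.
2. If $i,i+g\in J[\rho]$, then one of the following holds:
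   - $t$ is *moving*: $t(i)=(z,i+c)$ and $t(i+g)=(z,i+g+c)$, with $|c|\le\rho$;
   - $t$ is *fixed*: $t(i)=t(i+g)$, and this value is not a cell in $J[\rho]$.
3. If $\lambda=0$, then on all of $J[h]$ the term is either moving with one pair $(z,c)$, or fixed with one value.

*Proof.* There are no function symbols. Evaluating $t$ is therefore a *walk* down one branch of $t$, which changes position at $next$, $@F$ and $@P$. We treat $next$ as $@F\top$. Call a move a *jump* if its condition is false throughout $J$. Give a move the *allowance* $g$ if its condition is non-constant on $J$, and $1$ otherwise. The allowances on a branch sum to at most $\rho$.

For (1), follow the walk backwards. Suppose that a forward move with allowance $a$ lands at $j$, where $j-a$ and $j$ are in $J$. Its condition holds at $j$, hence at $j-a$. So the move is not a jump and has length at most $a$. Backward moves are symmetric.

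For (2), the walks from $i$ and $i+g$ stay in $J$ and are translates of each other until they end or jump. A jump sends both to the same position or to the same default. By the argument for (1), a walk with a jump does not end at a cell in $J[\rho]$. For (3), the same reasoning applies to all walks from $J[h]$ at once. ∎

The *children* of a formula are its operands or, for an atom, its conditions. A formula is *foreign* to $J_k$ unless it is an $E_k$-atom or an $E_{k+1}$-atom. Only these two relations involve cells in $J_k$.

**Lemma 6.2.** Let $f$ be a formula of size at most $h$, and let $J\subseteq J_k$. Suppose that the children of $f$ have period $g$ on $J$, and that at most $\lambda$ of them are non-constant on $J$.

1. If $f$ is foreign to $J_k$ and $\lambda=0$, then $f$ is constant on $J[2h]$.
2. If $f$ is foreign to $J_k$ or is an $E_k$-atom, then $f$ has period $g$ on $J[2\lambda g+2h]$.
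3. If $f$ is foreign to $J_k$ and $\lambda=1$, then $f$ has period $g$ on $J[3h]$ or is constant on $J[g+3h]$.

*Proof.* The claims are clear for $run$, the Boolean connectives, $X$ and $Y$.

Consider $\alpha\,U\,\beta$; the case of $S$ is symmetric. It is constant on $J$ if both operands are. Otherwise, any $g$ consecutive positions of $J$ include one where $\alpha\wedge\neg\beta$ fails, and the first such position decides the formula. This gives (2). If just one operand is constant, the formula equals the other operand on $J$ or is constant on $J[g]$. This gives (3).

For an atom, apply Lemma 6.1 on $J[2\rho]$. There a moving argument is a cell in $J[\rho]$. It never equals a fixed argument, and it makes a foreign $E$-atom false. Two moving arguments are equal iff their pairs $(z,c)$ agree. Two fixed arguments give the same truth value at the positions compared. An $E_k$-atom is false if its second argument moves, and the set of points has period $g$ on $J_k[1]$. This proves (1) and (2).

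For (3), let $t$ be the argument containing the non-constant condition $\chi$, and let $t'$ be the other argument. The walks of $t$ from $J[h]$ are translates until they end, jump, or reach the subterm $\tau$ whose condition is $\chi$.

If they end or jump first, then $t$ is moving with $|c|\le h$, or it has one value, which is not a cell in $J[g+h]$. As above, $f$ is then constant on $J[g+2h]$.

Otherwise $t(i)=\tau(i+a)$ on $J[h]$, for some $|a|\le h$. If $\tau$ is an $ite$, then $\chi(i+a)$ selects between two atoms that are constant on $J[2h]$ by (1). So $f$ has period $g$ there.

Let now $\tau=u\,@F\,\chi$; the case of $@P$ is symmetric. Write $\nu(i)$ for the first $\chi$ position after $i+a$.

- *Suppose $t'$ is fixed.* For $i\in J[g+3h]$ we have $\nu(i)\in J[2h]$. By (1), the atom with $u$ in place of $t$ is constant on $J[2h]$. So $f$ is constant on $J[g+3h]$.
- *Suppose $t'(i)=(z,i+c)$.* A foreign $E$-atom is then false on $J[3h]$. For an equality at $i\in J[3h]$, Lemma 6.1(1) applied to $u$ forces $\nu(i)\in J[h]$. So the equality holds iff $u$ is moving, say $u(j)=(z,j+c')$, and $\nu(i)=i+c-c'$. This is a condition on the values of $\chi$ within distance $2h$ of $i$, and it has period $g$. ∎

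### 6.3. Counting subformulas

A subformula of $\Psi$ *reaches level $k$* if it contains an $E_j$-atom, with $j\ge k$, that is true at some position.

**Lemma 6.3.** A subformula that reaches level $k+2$ contains $N+1$ pairwise disjoint subformulas that reach level $k$.

*Proof.* Let $r(f)$ be $3h$ times the height of $f$ under the child relation, with leaves of height $1$. Then $r(f)+h<g$. Call $f$ *flat* on an interval $I$ if it is constant on $I[r(f)]$, and *periodic* on $I$ if it has period $g$ there. We apply the two preceding lemmas with $J=I[r(f)-3h]$. They give the following facts.

- **(F1)** If $f$ is foreign to $J_j$ and its children are flat on $I\subseteq J_j$, then $f$ is flat on $I$. By induction, a subformula that does not reach level $j$ is flat on $J_j,\dots,J_d$.
- **(F2)** An $E_j$-atom is false outside $J_j$ if the conditions of its first argument are flat on $J_j$. An $E_{j+1}$-atom is false outside $J_j$ if the conditions of its second argument are flat on $J_j$. Both follow from Lemma 6.1(1).

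Put $A:=J_k$, $B:=J_{k+1}$ and $B_j:=B[2Ngj]$. Call $f$ *$j$-tame* if it is periodic on $B_j$ or flat on $B_{j+1}$. In both cases it is periodic on $B_{j+1}$, and hence $(j+1)$-tame. Lemma 6.2 gives two more facts.

- **(F3)** Suppose that $f$ is not an $E_{k+2}$-atom, its children are $j$-tame, and at most $N$ of them are not flat on $B$. Then $f$ is $(j+2)$-tame.
- **(F4)** Suppose that $f$ is foreign to $B$, one child is $j$-tame, and the others are flat on $B$. Then $f$ is $j$-tame.

Let $e$ be a minimal subformula reaching level $k+2$ inside the given one. It is an $E_j$-atom, with $j\ge k+2$, that is true at some position $i$. By (F1), its conditions are flat on $J_{k+2},\dots,J_d$. By (F2), $i\in J_j$. If $j>k+2$, then (F2) also gives $i\in J_{j-1}$, which is impossible. So $j=k+2$, and **the second argument of $e$ has the value $(y,o_{k+1})$ at a position outside $B$.**

Call a subformula *active* if it reaches level $k$. Inactive subformulas are flat on $A$ and on $B$. Let $\#f$ be the largest number of pairwise disjoint active subformulas of $f$. Assume for a contradiction that $\#e\le N$. We show that each proper subformula $f$ of $e$ has one of three types:

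- (i) $f$ is flat on $B$;
- (ii) $f$ is flat on $A$ and $4\#f$-tame;
- (iii) $\#f\ge1$ and $f$ is $(4\#f-2)$-tame.

Each type implies that $f$ is $4\#f$-tame. By minimality of $e$, an $E_{k+2}$-atom below $e$ is false everywhere and has type (i). For any other $f$ we use induction.

*Case 1: at least two children are active.* Every child then has $\#\le\#f-1$, and at most $N$ children are active. By (F3), $f$ has type (iii).

*Case 2: all children are flat on $B$.* If $f$ is foreign to $B$, it has type (i). Otherwise it is an $E_{k+1}$-atom. It is then periodic on $B$ by Lemma 6.2(2), and false outside $B$ by (F2). So it has type (ii).

*Case 3: exactly one child is active, and it has type (ii).* All children are then flat on $A$. If $f$ is an $E_k$-atom or an $E_{k+1}$-atom, it is false outside $A$ by (F2), and has type (i). Otherwise it has type (ii), by (F1) and (F4).

*Case 4: exactly one child is active, and it has type (iii).* If $f$ is foreign to $B$, it has type (iii) by (F4). Otherwise it is an $E_{k+1}$-atom, and it is $4\#f$-tame by (F3). One of its arguments has only inactive conditions. By (F2), $f$ is false outside $A$ or false outside $B$. So it has type (i) or (ii).

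Thus the conditions of $e$ are periodic on $B_{4N+1}$, and at most $N$ of them are not flat on $B$. The centre $o_{k+1}$ lies in $B_{4N+2}\subseteq B_{4N+1}[r(e)+Ng+h]$. By Lemma 6.1(1), an argument of $e$ can have the value $(y,o_{k+1})$ only within distance $Ng+h$ of the centre. All such positions are inside $B$, a contradiction. ∎

**Theorem 6.4.** With equality and uninterpreted binary predicates, every rewriting of $\varphi_{d,N}$ has size at least $(N+1)^{d/2}$.

Consequently, fix $\varepsilon>0$ and let $2\le d\le n^{1-\varepsilon}$. Among formulas of this theory with size at most $n$, freezing depth at most $d$, and at most $\log_2n$ conditions per predicate, the worst-case size of a smallest rewriting is $n^{\Theta(d)}$. Without a bound on the freezing depth, it is $2^{\Omega(n)}$.

*Proof.* The formula $\Psi$ reaches level $d$. Applying Lemma 6.3 $d/2$ times gives $(N+1)^{d/2}$ disjoint subformulas. For the second statement, round $d$ down to an even number, take $N=\Theta(\sqrt{n/d})$, and use Theorem 5.13(2) for the upper bound. For the last statement take $N=1$. ∎

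The proof also applies if $\Psi$ may use the prophecy variable $end$ of [BT26], since that variable is constant on every region.

**Remark 6.5.** In the semantics of [BT26], a freezing term returns its default when it meets an undetermined condition. The rewriting clause of [BT26] skips such a position instead. For example, let an output $o$ be false at local position $1$ and true at position $2$. Then $\mathbf 0\,@F_\delta\,(F\bot\vee o)$ is $\delta$ at position $0$, while its rewriting on a crashing trace gives $\mathbf 0$.

No linear repair exists for the stated semantics. In Section 6.1 we may replace $\Delta\psi$ by
$$Y\big((\mathbf 0\,@F_\delta\,((F\bot)\,S\,\psi))\ne\mathbf 0\big),$$
which has the same values at non-last positions whenever $\psi$ is true at one of them. With $N=1$ this gives $ite$-free formulas all of whose rewritings have size $2^{\Omega(n)}$. So the linear bound of [BT26, Theorem 5.6(1)] needs a restriction on freezing conditions, or a semantics that skips undetermined positions. Theorem 6.4 holds under either reading, because the freezing conditions of $\varphi_{d,N}$ are two-valued before the last position.

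## 7. Conclusions

The exponential cost of $ite$ in asynchronous composition can be avoided without new variables. The entire logic has polynomial rewritings over a fixed finite structure with named elements. In any theory with equality and two distinct constants, formulas of bounded freezing depth have quasi-polynomial rewritings. These are polynomial when each predicate has at most $\log_2 n$ conditions. With uninterpreted predicates, the linear dependence of the exponent on the freezing depth is necessary for $2\le d\le n^{1-\varepsilon}$.

Two questions remain open: whether the term $\log n/\log\log n$ in Theorem 5.13(3) can be removed, and whether the finite-domain rewriting can be made small enough for practical use.

## References

- [BBC+09] N. Beneš, L. Brim, I. Černá, J. Sochor, P. Vařeková, B. Zimmerova. Partial order reduction for state/event LTL. IFM 2009.
- [BKS24] C. Berkholz, D. Kuske, C. Schwarz. Boolean basis, formula size, and number of modal operators. arXiv:2408.11651.
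- [BO14] D. Bundala, J. Ouaknine. On the complexity of temporal-logic path checking. ICALP 2014. arXiv:1312.7603.
- [Bom25] A. Bombardelli. *Compositional Reasoning and Model Checking of Asynchronous Systems on Variations of LTL.* PhD thesis, University of Trento, 2025.
- [BT22] A. Bombardelli, S. Tonetta. Asynchronous composition of local interface LTL properties. NFM 2022.
- [BT26] A. Bombardelli, S. Tonetta. Asynchronous composition of LTL properties over infinite and finite traces. *Logical Methods in Computer Science* 22(1), 11:1–11:32, 2026. arXiv:2312.14831.
- [DGV13] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. IJCAI 2013.
- [Dur26] A. Duret-Lutz. A note on the reduction from LTLf to LTL. arXiv:2609.00379.
- [EFH+03a] C. Eisner, D. Fisman, J. Havlicek, Y. Lustig, A. McIsaac, D. Van Campenhout. Reasoning with temporal logic on truncated paths. CAV 2003.
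- [EFH+03b] C. Eisner, D. Fisman, J. Havlicek, A. McIsaac, D. Van Campenhout. The definition of a temporal clock operator. ICALP 2003.
- [FW65] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS* 16, 1965.
- [Gol77] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
- [Kri82] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems* 2, 1982.
- [Lin92] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21(1), 1992.
- [Pfa26] S. Pfau. Boolean basis and succinctness of modal logic and computation tree logic via Hella-Vilander games. arXiv:2611.41525.
- [ST83] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26(3), 1983.
- [Ton17] S. Tonetta. Linear-time temporal logic with event freezing functions. GandALF 2017. arXiv:1709.02103.
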